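# Graphon Signal Processing on Sparse Graphs: An Exact Degree Threshold for Filter Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz graph filters are known to converge to graphon filters along convergent sequences of dense graphs. This paper determines how far that theorem extends to sparse graphs, whose limit graphons and shift operators may be unbounded. We show that: (i) filter outputs converge along all sequences with a given limit and $L^2$-convergent degrees if and only if the graphon shift operator is essentially self-adjoint; (ii) they converge for all graphs whose normalized degrees are dominated by a given distribution if and only if this distribution satisfies an Osgood integral condition, and the same threshold holds for sparse $W$-random graphs; (iii) the same integral gives the worst-case error of transferring a Lipschitz filter, up to constant factors. In particular, degree tails $e^{-t/\ln t}$ guarantee convergence, whereas tails $e^{-t/\ln^{1+\epsilon}t}$ do not.

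## I. Introduction

Graph signal processing (GSP) on large networks often relies on designing a filter on one graph and running it on another. Graphon signal processing (WSP) justifies this practice. Its central result, due to Ruiz, Chamon and Ribeiro [1, Thm. 4], is that the outputs of a Lipschitz graph filter converge to the output of the corresponding graphon filter whenever the graphs and the input signals converge. The graphons in that theorem are bounded, so it is informative only for dense graphs.

Many networks, however, are sparse and have nodes whose degree is far above the average. After division by a density parameter, such graphs can converge to unbounded graphons [2]. The limit shift operator may then be unbounded too. It is no longer clear that graph filters have a limit, or even what the graphon filter should be.

Later work has strengthened [1] in several ways. For bounded kernels, [3] proves operator norm convergence for all continuous filters, [4] proves convergence of eigenspace projections, and [3], [5] give rates. Sparse graphs have been treated with bounded kernels in [6], [7], with bounded operators in [8], and, for message passing networks, with bounded normalized degrees in [9]. The closest work on unbounded shift operators is again [3]. There the limit is assumed to be self-adjoint, and filters are compared after projection onto a Paley–Wiener space. To our knowledge, no necessary and sufficient condition for filter convergence is available for unbounded graphons.

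We make three contributions.

(i) We characterize the graphons on which filters converge, and show that every real self-adjoint extension of the shift operator is the limit of some graph sequence (Thm. 1).

(ii) We find the exact condition on the degree distribution that guarantees convergence, for deterministic and for random graphs (Thm. 2). If $D$ is the decreasing quantile function of the normalized degrees, the condition is

$$\int_0^1 \frac{D(r)}{\int_0^r D(s)^2\,ds}\,dr=\infty. \tag{1}$$

No regularity of $D$ is assumed. The sufficiency of (1) for $D\equiv1$ already contains [1, Thm. 4].

(iii) We show that the worst-case error between graphs at cut norm distance $\delta$ is, up to constants, the reciprocal of the integral in (1) truncated at $\delta$ (Thm. 3).

The proofs draw on classical ideas. The link between essential self-adjointness and resolvent convergence is standard [10]. Condition (1) is an analogue of Carleman's test for Jacobi matrices, and our counterexamples are modeled on Berezanskii's converse to it [11, Ch. VII]. Jacobi matrices play a similar role for adjacency operators of infinite graphs in [12]. Our upper bound is a propagation speed argument in the spirit of [13]. The lower bound uses a Turán-type estimate [14] and separated zeros of orthogonal polynomials, an idea used for moment matching in [15].

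Sec. II introduces sparse graph sequences, and Sec. III defines filters on unbounded graphons. The convergence results are in Sec. IV and are illustrated in Sec. V. Longer proofs are in the appendices. We write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $|Z|$ for Lebesgue measure. Signals and filters are real, but function spaces are complexified when we use spectral theory.

## II. Sparse Graphs and Graphons

A *graphon* is a symmetric integrable function $W:[0,1]^2\to[0,\infty)$. Its *degree function* is $d_W(u)=\int_0^1W(u,v)\,dv$.

A *graph* has a symmetric adjacency matrix $S\in[0,1]^{N\times N}$ and comes with a scale $\rho\in(0,1]$. It is *simple* if $S$ has entries in $\{0,1\}$ and zero diagonal. Let $I_1,\dots,I_N$ be the regular partition of $[0,1]$. The graph induces the graphon equal to $S_{jk}/\rho$ on $I_j\times I_k$, whose degree function lists the node degrees divided by $N\rho$. A graph signal $x$ induces the function equal to $x_j$ on $I_j$. We identify graphs and signals with the objects they induce. The setting of [1] is $\rho=1$.

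### A. Convergent sequences of graph signals

The cut norm is $\|W\|_\square=\sup_{Z,Z'}|\int_{Z\times Z'}W|$. With $(T_Wf)(u)=\int_0^1W(u,v)f(v)\,dv$, it satisfies

$$\|T_Uf-T_Vf\|_1\le 8\,\|U-V\|_\square\,\|f\|_\infty \tag{2}$$

for bounded complex $f$. This is [16, Lemma 8.11] applied to the real and imaginary parts of $f$.

**Definition 1.** Graph signals $(W_n,X_n)$ *converge* to $(W,X)$ if $\|W_n-W\|_\square\to0$ and $\|X_n-X\|\to0$. The sequence is *hub-free* if, in addition, $d_W\in L^2$ and $\|d_{W_n}-d_W\|\to0$.

For $\rho_n=1$, this is the convergence of [1, Def. 2] once the nodes are labeled by an admissible permutation.

Random graphs are a basic example. Fix scales with $\rho_n\to0$ and $n\rho_n\to\infty$. The *$W$-random graph* is obtained by sorting $n$ independent uniform points $u_1<\dots<u_n$ and joining $i\ne j$ independently with probability $\min\{1,\rho_nW(u_i,u_j)\}$. It carries the signal $x_i=X(u_i)$. The cut norm part of the next statement is due to [2].

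**Proposition 1.** If $d_W,X\in L^2$, then on $W$-random graphs $\|W_n-W\|_\square$, $\|d_{W_n}-d_W\|$ and $\|X_n-X\|$ tend to zero in probability.

*Proof.* See Appendix A.

### B. Degree envelopes

**Definition 2.** An *envelope* is a nonincreasing function $D:(0,1]\to[1,\infty)$. A graphon $W$ is *$D$-dominated* if $|\{d_W>t\}|\le|\{D>t\}|$ for all $t\geq 0$. We set

$$\Psi(r)=\int_0^rD(s)^2\,ds,\qquad \Theta_D(\delta)=\int_\delta^1\frac{D(r)}{\Psi(r)}\,dr,$$

with $\Theta_D\equiv0$ if $D\notin L^2$. We call $D$ an *Osgood envelope* if $\Theta_D(0)=\infty$.

If $W$ is $D$-dominated, then every measurable $Z$ satisfies

$$\int_Zd_W^2\le\int_0^\infty\min\{|Z|,|\{D^2>t\}|\}\,dt=\Psi(|Z|). \tag{3}$$

**Lemma 1.** If $D\in L^2$, every convergent sequence of $D$-dominated graphs is hub-free and has a $D$-dominated limit.

*Proof.* By (2), $d_{W_n}\to d_W$ in $L^1$. Fatou's lemma along an a.e. convergent subsequence shows that $W$ is $D$-dominated. By (3), the functions $d_{W_n}^2$ are uniformly integrable, so the convergence holds in $L^2$. ∎

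The next lemma turns examples built from graphons into examples built from simple graphs. Note that $\|T_U-T_V\|_{\rm op}$ bounds both $\|U-V\|_\square$ and $\|d_U-d_V\|$.

**Lemma 2.** Let $U$ be a bounded graphon, and let $\rho\in(0,1]$ satisfy $\rho\|U\|_\infty\le1$.

(i) There are simple graphs $U^N$, with $N$ nodes and scale $\rho$, such that $\|T_{U^N}-T_U\|_{\rm op}\to0$ as $N\to\infty$.

(ii) If $d_U\le\frac12D\,\mathbf 1_{[s,1]}$ for some $s>0$, these graphs can be taken $D$-dominated for large $N$.

(iii) For each $\epsilon>0$ there is a bounded graphon $U'$ with $\|T_{U'}-T_U\|_{\rm op}\le\epsilon$, $d_{U'}\le d_U+\epsilon$ and $|\{U'\ne0\}|\le\epsilon$.

*Proof.* See Appendix A.

## III. Graphon Signal Processing

### A. The graphon shift operator

Suppose that $d_W\in L^2$. Since $|T_Wf|\le\|f\|_\infty d_W$, the shift operator $T_W$ is a densely defined symmetric operator on $L^2$ with domain $L^\infty$. It is *real*, meaning that it commutes with complex conjugation. It is *essentially self-adjoint* if its closure is self-adjoint. This holds whenever $T_W$ is bounded in $L^2$, and we then identify $T_W$ with its closure.

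**Lemma 3.** If $T_W$ is not essentially self-adjoint, it has two distinct real self-adjoint extensions.

*Proof.* Conjugation maps $\ker(T_W^*-i)\neq\{0\}$ onto $\ker(T_W^*+i)$. Let $\{\varphi_j\}$ be an orthonormal basis of the first space. By von Neumann's theorem [10, Thm. X.2], the two unitary maps $\varphi_j\mapsto\pm\bar\varphi_j$ define distinct self-adjoint restrictions of $T_W^*$. Their domains are generated by the domain of the closure of $T_W$ and the vectors $\varphi_j\pm\bar\varphi_j$. Both domains are invariant under conjugation. ∎

### B. Graph and graphon filters

A frequency response $h:\mathbb R\to\mathbb R$ acts on a graph signal by $y=h(S/(N\rho))\,x$. On step functions, the shift operator of the induced graphon acts as $S/(N\rho)$. The output induced by $(W_n,X_n)$ is therefore

$$Y_n=h(T_{W_n})X_n .$$

If $T_W$ is essentially self-adjoint with closure $A$, the *graphon filter* is $h(A)$, defined by the spectral theorem. The role of the graphon Fourier transform of $X$ is played by its spectral projections $\mathbf 1_Z(A)X$, and we write $\mu_X(Z)=\|\mathbf 1_Z(A)X\|^2$. For bounded graphons, $h(A)$ is the filter of [1].

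**Lemma 4.** Let $A$ and $T_n$ be self-adjoint, with each $T_n$ bounded. Suppose that for every $f$ in a core of $A$ there are $f_n\to f$ with $T_nf_n\to Af$. Then $h(T_n)\to h(A)$ strongly for every bounded continuous $h$.

*Proof.* For $z=\pm i$ and $g=(A-z)f$,

$$\|(T_n-z)^{-1}g-f\|\le\|g-(T_n-z)f_n\|+\|f_n-f\|\to0 .$$

Such $g$ are dense, so the resolvents converge strongly. Strong resolvent convergence implies the claim [10, Thm. VIII.20(b)]. ∎

## IV. When GSP Converges to WSP

We first fix the limit graphon (Sec. IV-A). We then fix only the degree distribution, and obtain a threshold (Sec. IV-B) and a rate (Sec. IV-C).

### A. Convergence of filter responses on a given graphon

**Theorem 1 (Criterion for filter convergence).** Let $W$ be a graphon with $d_W\in L^2$.

(a) Suppose that $T_W$ is essentially self-adjoint with closure $A$, and let $(W_n,X_n)\to(W,X)$ be hub-free. Then $\|Y_n-h(A)X\|\to0$ for every bounded Borel $h$ that is continuous $\mu_X$-almost everywhere. If $\sup_n\|X_n\|_\infty<\infty$, the same holds for every Lipschitz $h$, bounded or not.

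(b) For every real self-adjoint extension $A$ of $T_W$, there is a hub-free sequence of simple graphs $W_n\to W$ such that $h(T_{W_n})\to h(A)$ strongly for all bounded continuous $h$.

Consequently, the outputs of all bounded Lipschitz filters converge along all hub-free sequences with limit $W$ if and only if $T_W$ is essentially self-adjoint.

*Proof.* (a) Let $f_n\to f$ in $L^2$ with $\|f_n\|_\infty\le M$. By (2),

$$\|T_{W_n}f_n-T_Wf\|_1\le8M\|W_n-W\|_\square+\|d_W\|\,\|f_n-f\|\to0 .$$

The difference is bounded pointwise by $M(d_{W_n}+d_W)$, and the squares of these bounds are uniformly integrable. Vitali's theorem gives

$$\|T_{W_n}f_n-T_Wf\|\to0. \tag{4}$$

Since $L^\infty$ is a core of $A$, Lemma 4 shows that $g(T_{W_n})\to g(A)$ strongly for all bounded continuous $g$. In particular, the spectral measures $\mu_n$ of $T_{W_n}$ at $X$ converge weakly to $\mu_X$.

Let $h$ be bounded and $\mu_X$-a.e. continuous. Choose a bounded continuous $g$ with $\int|h-g|^2d\mu_X\le\epsilon^2$. The integrand is bounded and $\mu_X$-a.e. continuous, so $\int|h-g|^2d\mu_n$ converges to $\int|h-g|^2d\mu_X$. Hence $\limsup_n\|h(T_{W_n})X-h(A)X\|\le2\epsilon$. Since $h$ is bounded, $h(T_{W_n})(X_n-X)\to0$ as well.

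If $h$ is Lipschitz, then $g(\lambda)=h(\lambda)/(\lambda+i)$ is bounded and continuous. By (4),

$$Y_n=g(T_{W_n})(T_{W_n}+i)X_n\to g(A)(A+i)X=h(A)X.$$

(b) See Appendix B.

For the last assertion, suppose that $T_W$ is not essentially self-adjoint, and take $A\ne B$ from Lemma 3. Their resolvents differ. Thus $h(A)X\ne h(B)X$ for some bounded $X$, where $h$ is the real or the imaginary part of $(\lambda+i)^{-1}$. Interleave the two sequences given by (b), whose sizes tend to infinity by construction, and let $X_n$ be the cell averages of $X$. The outputs then have two distinct limit points. ∎

Part (a) includes ideal band-pass filters whose cutoff frequencies are not eigenvalues of $A$. It therefore also gives convergence of the Fourier transform, band by band.

**Remark 1 (Hub-freeness is necessary).** Hub-freeness is exactly the conclusion of (a) for $h(\lambda)=\lambda$ and $X_n\equiv1$. Bounded filters do not remove the need for an assumption of this kind. Appendix B shows that, without hub-freeness, the conclusion of (b) holds for *every* real self-adjoint operator $A$ on $L^2$. For sparse graphs, cut norm convergence alone does not determine the limit of a filter.

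### B. The degree threshold

Essential self-adjointness is hard to check on a network, whereas degrees are easy to measure. Our main result says exactly when the degrees suffice.

**Theorem 2 (Exact degree threshold).** Let $D$ be an envelope.

(a) Suppose that $\Theta_D(0)=\infty$. Then $T_W$ is essentially self-adjoint for every $D$-dominated $W$. The conclusions of Thm. 1(a) hold along every convergent sequence of $D$-dominated graphs. They also hold in probability on $W$-random graphs, for every $D$-dominated $W$.

(b) Suppose that $\Theta_D(0)<\infty$, and let $X=\mathbf 1_{(1/2,1]}$. There are a compactly supported Lipschitz filter $h$ and a convergent hub-free sequence of $D$-dominated simple graphs, with $X_n=X$, along which $Y_n$ does not converge. Moreover, for any scales with $\rho_n\to0$ and $n\rho_n\to\infty$, there is a $D$-dominated $W$ such that the outputs of $h$ on $W$-random graphs do not converge in probability.

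To prove (a), we divide the degrees into levels. For $D\in L^2$, define $s_j$ and $K_j$ by

$$\Psi(s_j)=4^{-j}\Psi(1/2),\qquad K_j=D(s_j),\qquad j\ge0 .$$

On $(s_{j+1},s_j]$ we have $K_j\le D\le K_{j+1}$, and $D/\Psi=(\ln\Psi)'/D$ almost everywhere. Also, $\Psi(r)\ge rD(r)^2$ gives $\Theta_D(1/2)\le1$. Therefore

$$\ln4\sum_{j=1}^m\frac1{K_j}\ \le\ \Theta_D(s_m)\ \le\ 1+\ln4\sum_{j=0}^{m-1}\frac1{K_j}. \tag{5}$$

The key estimate says that a bounded signal needs a time of order $1/K_j$ to cross level $j$.

**Lemma 5 (Propagation).** Let $D\in L^2$ and $\Delta=\|D\|$. Let $U,V$ be $D$-dominated, and let $A,B$ be any self-adjoint extensions of $T_U,T_V$. Suppose that $0\le\ell\le m$ and $\|U-V\|_\square\le s_m$. Then, for $\|X\|_\infty\le1$,

$$\|e^{itA}X-e^{itB}X\|\le33\,\Delta\,2^{-\ell}\qquad\text{whenever }\ |t|\le\frac12\sum_{j=\ell}^m\frac1{K_j}.$$

*Proof.* We treat $t\ge0$; for $t\le 0$, replace $i$ by $-i$. Let $Z_j=\{d_U>K_j\}\cup\{d_V>K_j\}$. This is a union of two sets of measure at most $s_j$. By (3),

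$$\|d_U\mathbf 1_{Z_j}\|,\ \|d_V\mathbf 1_{Z_j}\|\le\sqrt2\,\Delta\,2^{-j}. \tag{6}$$

Divide time into consecutive intervals of lengths $1/(2K_j)$, for $j=\ell,\dots,m$. Define a continuous path $f(t)\in L^\infty$ by $f(0)=X$ and, on the interval with index $j$,

$$f'=i\,\mathbf 1_{Z_j^c}\,T_Uf .$$

The operator on the right has norm at most $K_j$ on $L^\infty$. The path therefore exists and satisfies $\|f\|_\infty\le e^{(j-\ell+1)/2}$ on that interval.

The path nearly solves both evolution equations. Indeed,

$$iT_Uf-f'=i\mathbf 1_{Z_j}T_Uf,\qquad iT_Vf-f'=i\mathbf 1_{Z_j}T_Vf+i\mathbf 1_{Z_j^c}(T_V-T_U)f .$$

The terms supported on $Z_j$ are controlled by (6). The last term has supremum at most $2K_j\|f\|_\infty$ and, by (2), $L^1$ norm at most $8s_j\|f\|_\infty$. Since $K_js_j\le\Psi(s_j)$, its $L^2$ norm is at most $4\Delta2^{-j}\|f\|_\infty$. The norms of the two residuals thus sum to at most $7\Delta2^{-j}\|f\|_\infty$.

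Because $f(t)$ is bounded, $Af(t)=T_Uf(t)$. Differentiating $e^{-itA}f(t)$ gives

$$\|f(t)-e^{itA}X\|\le\int_0^t\|f'-iT_Uf\|,$$

and the same holds for $B$ and $V$. Since $K_j\ge1$,

$$\|e^{itA}X-e^{itB}X\|\le\frac{7\Delta}{2}\sum_{j\ge\ell}2^{-j}e^{(j-\ell+1)/2}\le33\,\Delta\,2^{-\ell}.\qquad∎$$

*Proof of Thm. 2.* (a) An Osgood envelope is in $L^2$, and $\sum_j1/K_j=\infty$ by (5). Let $A,B$ be self-adjoint extensions of $T_W$, and apply Lemma 5 with $U=V=W$. Given $t$ and $\ell$, we can take $m$ large enough for the lemma to apply. Letting $\ell\to\infty$ gives $e^{itA}X=e^{itB}X$ for all $t$ and all bounded $X$, so $A=B$. By Lemma 3, $T_W$ is essentially self-adjoint.

The claim for deterministic sequences now follows from Lemma 1 and Thm. 1(a). The claim for random graphs follows from Prop. 1 and Thm. 1(a), by passing to almost surely convergent subsequences.

(b) See Appendix D. ∎

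Graphs with $\rho=1$ are dominated by $D\equiv1$, for which $\Theta_D(\delta)=\ln(1/\delta)$. A Lipschitz function on $[-1,1]$ extends to a bounded Lipschitz function on $\mathbb R$. Thus [1, Thm. 4] is a special case of Thm. 2(a).

### C. The worst-case rate

The integral that decides convergence also measures its speed. Call $h$ *normalized* if it is 1-Lipschitz and $|h|\le1$.

**Theorem 3 (Sharp rate for every envelope).** Let $D\in L^2$ be an envelope and let $0<\delta\le1$.

(a) Let $U,V$ be $D$-dominated graphs or graphons with $\|U-V\|_\square\le\delta$, and let $A,B$ be self-adjoint extensions of $T_U,T_V$. For every normalized $h$, $X\in L^\infty$ and $X'\in L^2$,

$$\|h(A)X-h(B)X'\|\le\frac{C\,\|X\|_\infty}{1+\Theta_D(\delta)}+\|X-X'\|,$$

where $C$ depends only on $\|D\|$.

(b) There are $D$-dominated simple graphs $U,V$ of the same size and scale with $\|U-V\|_\square\le\delta$, a normalized $h$, and a $\{0,1\}$-valued graph signal $X$ such that

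$$\|h(T_U)X-h(T_V)X\|\ge\frac{c}{1+\Theta_D(\delta)},$$

where $c>0$ is universal.

*Proof.* See Appendix E.

Part (a) covers transfer from a graphon to a graph, and between graphs of equal or different sizes. It requires no eigengap, no bandlimitedness and no smoothness of the graphon.

**Remark 2.** The worst case in Thm. 3 is taken over graphs of all densities. For dense graphs, bounds that are polynomial in $\delta$ are available [3], and we do not improve them. Part (b) shows that no such bound holds for sparse graphs, even with bounded normalized degrees.

## V. Examples

Let $q=\ln(e/r)$. Each square-integrable envelope in Table I satisfies $\Psi(r)\asymp rD(r)^2$. Hence $\Theta_D(\delta)\asymp\int_\delta^1dr/(rD(r))$, and the last column follows from Thms. 2 and 3.

**Table I.** Worst-case error of normalized filters as $\delta\to0$.

| Envelope $D(r)$ | Fraction of normalized degrees above $t$ | Order of the error |
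|---|---|---|
| $1$ | $0$ for $t\ge1$ | $1/\ln(1/\delta)$ |
| $q^\alpha$, $0<\alpha<1$ | $e^{1-t^{1/\alpha}}$ | $(\ln(1/\delta))^{\alpha-1}$ |
| $q$ | $e^{1-t}$ | $1/\ln\ln(1/\delta)$ |
| $q\ln(eq)$ | $e^{-(1+o(1))t/\ln t}$ | $1/\ln\ln\ln(1/\delta)$ |
| $q\ln^\beta(eq)$, $\beta>1$ | $e^{-(1+o(1))t/\ln^\beta t}$ | does not vanish |
| $r^{-\alpha}$, $\alpha>0$ | $t^{-1/\alpha}$ | does not vanish |

Osgood envelopes do allow unbounded shift operators. Let $H_k=(e^{-k},e^{1-k}]$ for $k\ge1$, and let $W=k/|H_k|$ on $H_k\times H_k$, with $W=0$ elsewhere. Then $d_W\le q$, while every positive integer is an eigenvalue of $T_W$.

Beyond the threshold, the degrees no longer decide convergence, but Thm. 1 still does. For example, the rank-one graphon $W(u,v)=(uv)^{-\alpha}$ with $0<\alpha<1/2$ has power-law degrees and a bounded shift operator. Bounded continuous filters therefore converge on its random graphs. By Thm. 2(b), they fail to converge for another graphon whose degrees are dominated by the same power law.

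## VI. Conclusions

We have extended the convergence theorem for graph filters to sparse graphs and unbounded graphons, under conditions that are necessary and sufficient. For a given graphon, the condition is essential self-adjointness of the shift operator. For a given degree distribution, it is the divergence of the integral (1), which also determines the worst-case transfer error. These results concern the adjacency matrix. We have not determined the corresponding threshold for Laplacian filters.

## Appendix A. Proofs of Proposition 1 and Lemma 2

*Proof of Prop. 1.* Suppose first that $W$ and $X$ are continuous. Since $\max_i|u_i-i/n|\to0$ in probability, $X_n\to X$ in $L^2$ and $\mathbb E[W_n\mid u]\to W$ in $L^1$, both in probability.

Condition on the points and fix two node sets. By Bernstein's inequality, the number of edges between them deviates from its mean by more than $\epsilon n^2\rho_n$ with probability at most $2e^{-c n^2\rho_n}$, where $c=c(\epsilon,W)>0$. There are $4^n$ pairs of sets and $n\rho_n\to\infty$. Hence $\|W_n-W\|_\square\to0$ in probability.

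In general, approximate $W$ in $L^1$ by a continuous graphon $W'$, and $X$ in $L^2$ by a continuous $X'$. Couple the two samples by using the same points and the same uniform variable for each edge. Then $\mathbb E\|W_n-W_n'\|_1\le\|W-W'\|_1$ and $\mathbb E\|X_n-X_n'\|^2=\|X-X'\|^2$. This proves the claims for the cut norm and for the signals.

Before sorting, the degree of a node at $u$ is binomial with mean at most $n\rho_nd_W(u)$. Therefore

$$\mathbb E\|d_{W_n}\|^2\le\|d_W\|^2+\frac{\|W\|_1}{n\rho_n}.$$

By (2), $d_{W_n}\to d_W$ in measure on the product of the probability space with $[0,1]$. Together with the bound on the norms, this gives convergence in $L^2$ of the product. ∎

*Proof of Lemma 2.* (i) Let $U_{jk}$ be the average of $U$ on $I_j\times I_k$. The resulting step function tends to $U$ in $L^2$. Join $j<k$ independently with probability $\rho U_{jk}$, and put $E=S-\mathbb ES$. In $\mathbb E\operatorname{tr}E^4$, only closed walks with two equal opposite vertices contribute, so $\mathbb E\operatorname{tr}E^4\le2N^3$. Thus $\|E\|_{\rm op}/N\to0$ in probability. The missing diagonal changes the shift operator by at most $1/(N\rho)$. This proves (i).

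(ii) By Hoeffding's inequality, with probability at least $1-Ne^{-N\rho^2/2}$ every normalized degree is at most $1/2$ plus the cell average of $d_U$. Suppose that a normalized degree exceeds $t\ge1$. The average of $d_U$ on its cell then exceeds $t/2$, so the cell meets the interval $\{u\ge s:D(u)>t\}$. If nonempty, this interval has length $|\{D>t\}|-s$. For $N\ge2/s$, the cells meeting it have total length at most $|\{D>t\}|$. For $t<1$ there is nothing to prove, because $|\{D>t\}|=1$.

(iii) Fix $\rho$ so small that $\rho\|U\|_1<\epsilon$. The support of $U^N$ has measure $\rho\|U^N\|_1\to\rho\|U\|_1$. The set $Z=\{d_{U^N}>d_U+\epsilon\}$ has measure tending to zero. Setting $U^N$ to zero whenever one of its arguments lies in $Z$ changes the operator by at most $\sqrt{2|Z|}/\rho$. For large $N$, this gives $U'$. ∎

## Appendix B. Proof of Theorem 1(b)

Let $A$ be any real self-adjoint operator on $L^2$. Its graph is separable, so there are real $f_1,f_2,\dots$ whose complex span is a core. Fix $m$ and $\epsilon>0$. We construct a graphon $U\in L^2([0,1]^2)$ and functions $\tilde f_j$ such that

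$$\|U-W\|_1\le2\epsilon,\qquad\|\tilde f_j-f_j\|\le2\epsilon,\qquad\|T_U\tilde f_j-Af_j\|\le\epsilon\qquad(j\le m), \tag{7}$$

and such that $\|d_U-d_W\|\le3\epsilon$ if $A$ extends $T_W$.

This suffices. Truncate $U$, approximate it by a large simple graph using Lemma 2(i), let $m\to\infty$ with $\epsilon=1/m$, and apply Lemma 4. The case of general $A$ proves Remark 1.

*Truncation.* Let $W'=\min\{W,M\}$, with $M$ so large that $\|d_W-d_{W'}\|\le\epsilon$. Then $\|W-W'\|_1\le\epsilon$ too. Put

$$r_j=Af_j-T_{W'}f_j\in L^2 .$$

Suppose that $A$ extends $T_W$. Since $\iint W(u,v)|f_j(v)|\,du\,dv\le\|d_W\|\|f_j\|$, testing against bounded functions shows that $Af_j=\int W(\cdot,v)f_j(v)\,dv$. Hence $\|r_j\|_1\le\|d_W-d_{W'}\|\,\|f_j\|$. In this case we increase $M$ until

$$\sum_{j\le m}\|r_j\|_1\le\epsilon^2 . \tag{8}$$

*Correction on a small set.* Write $r_j^+$ and $r_j^-$ for the positive and negative parts of $r_j$. Let $\alpha_{jk}=\langle r_j,f_k\rangle$ and $\beta_{jk}=\langle|r_j|,f_k\rangle$. The matrix $\alpha$ is symmetric because $A-T_{W'}$ is symmetric. For signs $\sigma,\tau\in\{\pm1\}$, define

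$$C_{j\sigma,k\tau}=\Lambda-\frac{\sigma\tau\,\alpha_{jk}+\tau\beta_{jk}+\sigma\beta_{kj}}{4\epsilon^2},$$

with $\Lambda$ so large that all entries are nonnegative. This matrix is symmetric and satisfies

$$C_{j\sigma,k+}-C_{j\sigma,k-}=-\frac{\sigma\alpha_{jk}+\beta_{jk}}{2\epsilon^2}=-\frac{\langle r_j^\sigma,f_k\rangle}{\epsilon^2}. \tag{9}$$

Take $2m$ disjoint intervals of length $\zeta$, and let $g_j^\sigma$ be their indicators normalized in $L^2$. Writing $(f\otimes g)(u,v)=f(u)g(v)$, set

$$R=\frac1\epsilon\sum_{j,\sigma}\big(r_j^\sigma\otimes g_j^\sigma+g_j^\sigma\otimes r_j^\sigma\big)+\sum_{j,\sigma,k,\tau}C_{j\sigma,k\tau}\,g_j^\sigma\otimes g_k^\tau,$$

$$U=W'+R,\qquad\tilde f_k=f_k+\epsilon(g_k^+-g_k^-).$$

The kernel $U$ is symmetric, nonnegative and square integrable.

Now let $\zeta\to0$ with everything else fixed. The $g_j^\sigma$ are orthonormal, tend weakly to zero, and have $L^1$ norm $\sqrt\zeta$. Thus $T_{W'}\tilde f_k\to T_{W'}f_k$. In $L^2$,

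$$T_R\tilde f_k=r_k+\sum_{j,\sigma}\Big[\frac{\langle r_j^\sigma,f_k\rangle}{\epsilon}+\epsilon\,(C_{j\sigma,k+}-C_{j\sigma,k-})\Big]g_j^\sigma+o(1).$$

The brackets vanish by (9), so $T_U\tilde f_k\to Af_k$. Moreover,

$$\|R\|_1=O(\sqrt\zeta),\qquad\|d_R\|\le\frac1\epsilon\sum_j\|r_j\|_1+O(\sqrt\zeta).$$

For small $\zeta$ we obtain (7). When $A$ extends $T_W$, (8) also gives $\|d_U-d_W\|\le3\epsilon$. ∎

## Appendix C. Chain Graphons

All our lower bounds use one construction. Let $H_1,H_2,\dots$ be disjoint subintervals of $(0,1/2]$ with positive left endpoints. Let $1\le\kappa_1\le\kappa_2\le\cdots$ and $\nu_k=\|D\mathbf 1_{H_k}\|$. Assume that

$$D\ge\kappa_k\ \text{ on }H_k,\qquad\nu_1\ge\tfrac12,\qquad\nu_{k+1}=\nu_k/2. \tag{10}$$

Such data always exist.

- If $D\in L^2$, we take $H_k=(s_k,s_{k-1}]$ and $\kappa_k=K_{k-1}$. Then $\nu_k^2=\frac34\Psi(s_{k-1})$, and $\nu_1^2\ge3/8$.
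- If $D\notin L^2$, then $D^2$ has infinite integral on every interval $(0,s]$. We can therefore choose the $H_k$ successively with $\kappa_k=2^k$ and $\nu_k=2^{1-k}$.

Let $H_0=(1/2,1]$, $e_0=\sqrt2\,\mathbf 1_{H_0}$, and $e_k=D\mathbf 1_{H_k}/\nu_k$ for $k\ge1$. These functions are bounded, nonnegative and orthonormal. Define

$$b_0=80,\qquad b_1=5,\qquad b_k=5/\kappa_{k-1}\ \ (k\ge2),\qquad a_k=(b_kb_{k+1})^{-1/2},$$

$$U_m=\sum_{k=0}^{m-1}a_k\,(e_k\otimes e_{k+1}+e_{k+1}\otimes e_k),\qquad B_m=\sum_{k=0}^{m+1}b_k=85+5\sum_{k=1}^m\frac1{\kappa_k}.$$

On the span of $e_0,\dots,e_m$, the operator $T_{U_m}$ is the Jacobi matrix $J_m$ with zero diagonal and off-diagonal entries $a_0,\dots,a_{m-1}$. It vanishes on the orthogonal complement.

**Lemma 6.** For $m\ge1$, the following hold.

(i) The degree function of $U_m$ is at most $D/2$ and vanishes outside $H_0\cup\dots\cup H_m$.

(ii) $\|U_{m+1}-U_m\|_1\le\frac45\,\nu_{m+1}^2/\kappa_{m+1}$.

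(iii) If $\lambda$ is an eigenvalue of $J_{m+1}$, $\mu$ is an eigenvalue of $J_m$, and both lie in $[-1/5,1/5]$, then $|\lambda-\mu|\ge1/(6B_m)$.

*Proof.* We have $a_0=1/20$. For $k\ge1$, we have $a_k\le1/b_{k+1}=\kappa_k/5$, and (10) gives $\|e_k\|_1\le\nu_k/\kappa_k$.

(i) On $H_k$ with $2\le k\le m$, the degree is at most

$$\frac{D}{\nu_k}\big(a_{k-1}\|e_{k-1}\|_1+a_k\|e_{k+1}\|_1\big)\le\frac{D}{\nu_k}\cdot\frac{\nu_{k-1}+\nu_{k+1}}5=\frac D2 .$$

On $H_1$ it is at most $(D/\nu_1)(a_0+\nu_2/5)\le D/5$. On $H_0$ it is at most $\sqrt2\,a_0<1/2$.

(ii) The norm equals $2a_m\|e_m\|_1\|e_{m+1}\|_1$, and $\nu_m=2\nu_{m+1}$.

(iii) Let $p\in\{m,m+1\}$, and consider a real eigenvector of $J_p$ whose eigenvalue $\xi$ satisfies $|\xi|\le1/5$. Its last coordinate is nonzero, since otherwise the three-term recurrence would make it vanish. Scale it so that its coordinates are $\sqrt{b_k}\,y_k$ with $y_p=1$, and set $y_{p+1}=0$. The eigenvalue equation becomes

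$$y_{k-1}+y_{k+1}=\xi b_ky_k\qquad(1\le k\le p). \tag{11}$$

By (11), the two expressions in

$$Q_k:=y_{k-1}^2+y_k^2-\xi b_ky_{k-1}y_k=y_k^2+y_{k+1}^2-\xi b_ky_ky_{k+1}$$

agree, and $Q_p=1$. Since $|\xi|b_k\le1$ for $k\ge1$, we have $Q_k\ge\frac12(y_{k-1}^2+y_k^2)$. For $1\le k<p$, it follows that

$$Q_k=Q_{k+1}-\xi(b_k-b_{k+1})y_ky_{k+1}\le\big(1+|\xi|(b_k-b_{k+1})\big)Q_{k+1}.$$

The $b_k$ are nonincreasing, so $Q_k\le\exp(|\xi|b_1)\le e$. Hence $y_k^2\le6$ for $0\le k\le p$. The last coordinate of the *unit* eigenvector therefore has square at least $b_p/(6B_m)$.

Let $v$ and $w$ be unit eigenvectors for $\lambda$ and $\mu$, and extend $w$ by zero. Then $J_{m+1}w=\mu w+a_mw_me_{m+1}$. Taking the inner product with $v$ gives

$$|\lambda-\mu|\ge|\lambda-\mu|\,|\langle v,w\rangle|=a_m|w_m||v_{m+1}|\ge\frac{a_m\sqrt{b_mb_{m+1}}}{6B_m}=\frac1{6B_m}.\qquad∎$$

We will also use the following fact.

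**(F)** If $h$ is continuous and equal to one constant outside a compact set, then $T\mapsto h(T)$ is uniformly continuous in operator norm on bounded self-adjoint operators.

To see this, subtract the constant and approximate $h$ uniformly by a smooth compactly supported function. Then use Fourier inversion and $\|e^{itT}-e^{itT'}\|_{\rm op}\le|t|\,\|T-T'\|_{\rm op}$.

## Appendix D. Proof of Theorem 2(b)

Since $\Theta_D(0)<\infty$, the data of Appendix C satisfy $\sum_k1/\kappa_k<\infty$. For $D\in L^2$ this follows from (5), and otherwise it holds by construction. Put

$$B_\infty=\sum_{k\ge0}b_k<\infty,\qquad h(\lambda)=\max\Big\{0,\frac1{6B_\infty}-|\lambda|\Big\}.$$

Recall that $X=e_0/\sqrt2$.

If $m$ is even, the vector with coordinates $\sqrt{b_k}\,y_k$, where $y=(1,0,-1,0,\dots,\pm1)$, lies in the kernel of $J_m$. The squared norm of the projection of $e_0$ on it is at least $b_0/B_\infty$. If $m$ is odd, then $0$ is an eigenvalue of $J_{m+1}$. Lemma 6(iii) then shows that $h$ vanishes on the spectrum of $J_m$. With $\gamma=h(0)\sqrt{40/B_\infty}>0$, we obtain

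$$\|h(T_{U_m})X\|\ge\gamma\quad(m\text{ even}),\qquad h(T_{U_m})X=0\quad(m\text{ odd}). \tag{12}$$

*Deterministic graphs.* The $U_m$ increase to a graphon $U_\infty$. By Lemma 6(i), its degree function is at most $D/2$ and vanishes outside $\bigcup_kH_k$. This function is in $L^2$ because $\sum_k\nu_k^2<\infty$. By dominated convergence, $U_m\to U_\infty$ in $L^1$, and the degree functions converge in $L^2$.

By Lemma 2(i)–(ii) and (F), there are $D$-dominated simple graphs $W_m$, each with an even number of nodes, such that

$$\|T_{W_m}-T_{U_m}\|_{\rm op}\le1/m,\qquad\|h(T_{W_m})-h(T_{U_m})\|_{\rm op}\le\gamma/3 .$$

This sequence converges to $U_\infty$ and is hub-free. By (12), its outputs do not converge.

*Random graphs.* Let $L_k=U_{k+1}-U_k$ for $k\ge0$, with $U_0=0$. By (F), there is $\epsilon\in(0,1/2]$ such that perturbations of operator norm at most $\epsilon$ change $h(T)$ by at most $\gamma/5$.

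We choose bounded graphons $L_k'$ and integers $n_1<n_2<\cdots$ alternately. Each $L_k'$ is obtained from $L_k$ by Lemma 2(iii), with a tolerance $\epsilon_k$. Start with $\epsilon_0=\epsilon/2$.

Given $V_m=\sum_{k<m}L_k'$, apply Prop. 1 and Thm. 1(a) to this bounded graphon. They provide $n_m>n_{m-1}$ such that, with probability at least $1-1/m$, the output on the $V_m$-random graph with $n_m$ nodes is within $\gamma/5$ of $h(T_{V_m})X$. Then set

$$\epsilon_m=2^{-m-1}\min\{\epsilon,\ 1/(mn_m^2)\}.$$

Let $W=\sum_kL_k'$. Since $\sum_k\epsilon_k\le\epsilon$, we have $d_W\le d_{U_\infty}+\frac12\le D$. Thus $W$ is a $D$-dominated graphon. We also have $\|T_{V_m}-T_{U_m}\|_{\rm op}\le\epsilon$ for all $m$.

The set where $W\ne V_m$ has measure at most $1/(mn_m^2)$. The $W$-random and $V_m$-random graphs on $n_m$ nodes can therefore be coupled to agree with probability at least $1-1/m$. By (12), with probability at least $1-2/m$,

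$$\|Y_{n_m}\|\ge\tfrac35\gamma\quad(m\text{ even}),\qquad\|Y_{n_m}\|\le\tfrac25\gamma\quad(m\text{ odd}).$$

Hence $Y_n$ does not converge in probability. ∎

## Appendix E. Proof of Theorem 3

*Upper bound.* Since $|h|\le1$, we may assume that $X'=X$ and $\|X\|_\infty\le1$. The error is then at most $2$. It suffices to treat the case where $\theta=\Theta_D(\delta)$ exceeds a large constant depending only on $\Delta=\|D\|$. In particular, $\delta<1/2$.

Choose $m$ with $s_{m+1}<\delta\le s_m$, and put

$$\tau=\theta/4,\qquad\ell=\lceil\log_2(33\Delta^2\tau^3)\rceil .$$

By (5) and $K_j\ge1$, for large $\theta$ we have $\ell\le m$ and

$$\sum_{j=\ell}^m\frac1{K_j}\ge\frac{\theta-1}{\ln4}-\ell\ge2\tau .$$

Lemma 5 gives

$$\|e^{itA}X-e^{itB}X\|\le\frac1{\Delta\tau^3}\qquad(|t|\le\tau). \tag{13}$$

Let $R=\Delta\tau\ge1$. Let $\chi$ be the piecewise linear cutoff equal to $1$ on $[-R,R]$ and to $0$ outside $[-2R,2R]$. Then $h\chi$ is 2-Lipschitz, $\|h\chi\|_{L^1(\mathbb R)}\le4R$, and $|h-h\chi|(\lambda)\le|\lambda|/R$. Since $\|AX\|,\|BX\|\le\Delta$, replacing $h$ by $h\chi$ changes each output by at most $1/\tau$.

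Let $\phi$ be the probability density proportional to $(\sin(\lambda/4)/\lambda)^4$. It has a finite first moment, and its Fourier transform is supported in $[-1,1]$. Let $g$ be the convolution of $h\chi$ with $\tau\phi(\tau\,\cdot)$. Then $\|g-h\chi\|_\infty\le C_0/\tau$ for a universal $C_0$, and

$$g(\lambda)=\frac1{2\pi}\int_{-\tau}^\tau\hat g(t)e^{it\lambda}\,dt,\qquad|\hat g|\le4R .$$

By (13), $\|g(A)X-g(B)X\|\le2\tau R/(\Delta\tau^3)=2/\tau$. The total error is at most $(4+2C_0)/\tau$, which proves (a).

*Lower bound.* Use the chain of Appendix C for $D\in L^2$. The function $\omega=\Psi/D$ is nondecreasing and tends to zero at zero. Let $m\ge1$ be the least index with $\omega(s_m)\le\delta$. By Lemma 6(ii),

$$\|U_{m+1}-U_m\|_\square\le\tfrac35\,\omega(s_m)\le\tfrac35\,\delta. \tag{14}$$

If $m\ge2$, then $\omega>\delta$ on $[s_{m-1},1]$. Since $\Theta_D$ is the integral of $1/\omega$, this gives $\Theta_D(s_{m-1})\le\Theta_D(\delta)+1$. By (5),

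$$B_m\le90+5\sum_{j=1}^{m-1}\frac1{K_j}\le94\,(1+\Theta_D(\delta)). \tag{15}$$

The bound (15) also holds for $m=1$, when the sum is empty.

Consider the normalized filter

$$h(\lambda)=\min\{1,\operatorname{dist}(\lambda,\operatorname{spec}J_m)\},$$

for which $h(J_m)=0$. Since $\|J_{m+1}e_0\|=1/20$, Chebyshev's inequality shows that the spectral measure of $J_{m+1}$ at $e_0$ gives mass at least $3/4$ to $[-1/10,1/10]$. By Lemma 6(iii), $h\ge1/(6B_m)$ at every eigenvalue of $J_{m+1}$ in that interval. For $X=\mathbf 1_{H_0}=e_0/\sqrt2$, we conclude that

$$\|h(T_{U_{m+1}})X-h(T_{U_m})X\|\ge\frac{\sqrt{3/8}}{6B_m}>\frac1{10B_m}.$$

Finally, use Lemma 2(i)–(ii) to approximate $U_m$ and $U_{m+1}$ by $D$-dominated simple graphs with a common scale and a common even number of nodes. By (14) and (F), for large enough graphs the cut norm distance is at most $\delta$ and the output error is at least $1/(11B_m)$. Together with (15), this proves (b) with $c=1/1034$. ∎
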